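# ON THE LIMIT DISTRIBUTION OF POTENTIALS IN VECTOR QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

Vector quantile regression extends linear quantile regression to outcomes in $\mathbb R^d$ by solving an optimal transport problem under a mean-independence constraint. Its coefficients are the derivative of a vector-valued Brenier potential. This article derives the limit distribution of the unregularized estimator of that potential. We assume bounded regressors, a smooth population potential that is uniformly convex at each value of the regressors, and smooth positive conditional densities of the latent rank. The reference measure is uniform on a smooth convex body or, if $d=2$, on a convex polygon. For $d=2,3$, the estimator converges at rate $\sqrt n$, in the supremum norm, to a Gaussian field determined by the second variation of the semi-dual problem. A weighted bootstrap then gives valid uniform confidence bands. For $d\ge4$, the uniform error is $n^{-2/d+o(1)}$ and no such limit exists. The main mathematical step shows that the second variation governs the sample problem even though the estimator oscillates together with the regressors at the scale of single observations.

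## 1. INTRODUCTION

Inference for linear quantile regression rests on the Gaussian limit of its coefficient process (Koenker and Bassett, 1978; Gutenbrunner and Jurečková, 1992; Angrist, Chernozhukov, and Fernández-Val, 2006). Carlier, Chernozhukov, and Galichon (2016) extended the method to multivariate outcomes. Their vector quantile regression (VQR) models the conditional Brenier map as a linear function of the regressors and estimates it by a linear program. Later work covers misspecification (Carlier, Chernozhukov, and Galichon, 2017) as well as duality and algorithms under entropic regularization (Carlier et al., 2022; Kato and Wang, 2026a, 2026b). To our knowledge, no limit distribution has been available for the VQR estimator with a multivariate outcome and a nonconstant regressor.

Gunsilius (2022) suggests where to look for one. He treats the potential of a Brenier map as an M-estimator in the semi-dual problem, and proposes the second variation of that problem as a route to its asymptotic distribution. Without regressors, much has been learned since. Hütter and Rigollet (2021) and Manole et al. (2024) obtain minimax rates for the map. Manole et al. (2023) prove pointwise limit theorems for smoothed maps, and Kono (2026) studies functionals. Closest to this article, González-Sanz, Mordant, and Sheng (2026) prove a bootstrap-valid central limit theorem for the unsmoothed potential in $L^q$ spaces with $q<2$ when $d\le3$, and the $L^1$ rate $n^{-2/d}$, up to logarithms, when $d\ge4$.

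This article derives the limit theory for VQR, under the smoothness and support conditions listed in the abstract. For $d=2,3$ and any fixed number of regressors, the estimated potential has a uniform Bahadur representation, a Gaussian limit in the supremum norm, and a consistent bootstrap. These results yield confidence bands and root-$n$ inference on averages of the coefficients over regions of ranks. The latent rank only needs to be mean-independent of the regressors, so the conditional quantile model may be misspecified. We also show that the uniform limit theorem fails for every $d\ge4$.

Regressors create an obstacle that the unconditional problem does not have. There, one tests the transport equation against a smooth function and integrates by parts against the reference measure. In VQR, the same step produces the gradient of the estimation error multiplied by a nonlinear function of the regressors that the sample plan assigns to each rank. Both factors oscillate at scale $n^{-1/d}$, and they are dependent. A direct bound on their covariance is of order $n^{-1/d}$, which is not negligible for any $d\ge2$.

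We remove this term in two steps. First, we bound all rank errors uniformly. This step adapts the harmonic approximation idea of Goldman and Otto (2020) and Goldman, Huesmann, and Otto (2021), in the compactness form of Avellaneda and Lin (1987). Second, we show that moving the observations and tilting the constraint have almost the same effect on the value of the program. The value is semiconcave in the first perturbation and convex in the second, so its two derivatives must nearly agree. This comparison resembles the statistical tilt symmetry of disordered systems (Schulz et al., 1988). We prove it by resampling a small fraction of the data, a device familiar from the study of superconcentration (Chatterjee, 2014).

Section 2 states the main lemma, the assumptions, and the results, and discusses their use. Section 3 concludes. Appendix A describes the linear program and its dual, and Appendix B contains the proofs.

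## 2. CONVERGENCE RATES AND LIMIT DISTRIBUTION

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be bounded, open, and convex, scaled to have volume one. We observe i.i.d. copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)\in\mathbb R^p\times\mathbb R^d$, where

$$
Y=D\varphi_0(U)^\top X,\qquad U\sim\mathrm{Unif}(\Omega),\qquad E[X\mid U]=EX. \tag{1}
$$

The rank $U$ is unobserved. The function $\varphi_0:\bar\Omega\to\mathbb R^p$ is the potential, and the $p\times d$ matrix $\beta_0=D\varphi_0$ holds the regression coefficients. If $U$ is independent of $X$, then $u\mapsto\beta_0(u)^\top x$ is the conditional vector quantile function.

The sample semi-dual objective is

$$
\mathcal M_n(\varphi)=\frac1n\sum_{i=1}^n\Big\{X_i\cdot\int_\Omega\varphi+\sup_{u\in\Omega}\big[u\cdot Y_i-X_i\cdot\varphi(u)\big]\Big\}. \tag{2}
$$

Let $\hat\varphi_n$ be any continuous minimizer, and normalize $\int\hat\varphi_n=\int\varphi_0=0$. The primal program maximizes $\int u\cdot Y_i\,d\pi$ over measures $\pi$ on pairs $(i,u)$. Each $i$ must have mass $1/n$, and $\int X_i\,g(u)\,d\pi=\bar X\int g$ must hold for all bounded $g$. Let $\hat\pi_n$ be any optimal plan.

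Appendix A shows that both optimizers exist with probability tending to one. They need not be unique. All bounds below hold simultaneously for every choice, and the limit theorems hold for every measurable choice.

### 2.1. Main Lemma

Put $H(u,x)=D^2(x\cdot\varphi_0)(u)$ and $\mathcal M=E\mathcal M_n$. Under the assumptions of Section 2.2, expanding the supremum in (2) around $u=U$ gives the second variation at $\varphi_0$:

$$
\delta^2\mathcal M(w,g)=E\big[(Dw(U)^\top X)\cdot H(U,X)^{-1}Dg(U)^\top X\big]. \tag{3}
$$

For $X\equiv1$ and $H\equiv I$, this is the Dirichlet form in Gunsilius (2022). In general it defines a coupled elliptic system.

Throughout, we use the scales

$$
\varepsilon=n^{-1/d},\qquad m=\varepsilon^{2/(2+\omega)},\qquad h=m\log n,\qquad R_n=m^2+(m^2/n)^{1/3}. \tag{4}
$$

For a smooth domain, $\omega=0$. For a polygon, $\omega\in[0,2)$ is a regularity exponent specified in Appendix B.2. Write $f_i$ for the conditional density of $U_i$ given $X_i$.

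With $\Delta=\hat\varphi_n-\varphi_0$, the first-order condition in (2) is approximately $H(U_i,X_i)(u-U_i)=-D\Delta(u)^\top X_i$ on the support of $\hat\pi_n$. The main lemma says that the right side may be averaged as if $\Delta$ did not depend on the sample.

**LEMMA 1.** *Let Assumptions 1–3 hold, and condition on a regular design $X_1,\dots,X_n$ as defined in Appendix B.1. Let $B\subset\Omega$ be a ball of radius $r\ge m\sqrt{\log n}$. Let $a_i\in C^1_c(B;\mathbb R^d)$ depend only on the design and satisfy $|a_i|+r|Da_i|\le1$. Put $J=n^{-1}\sum_if_i\,X_i\otimes a_i$ and*

$$
\mathcal T=\int a_i(U_i)\cdot H(U_i,X_i)(u-U_i)\,d\hat\pi_n-\int_\Omega(\hat\varphi_n-\varphi_0)\cdot\operatorname{div}J .
$$

*For all $q<\infty$, $\delta>0$, and large $n$, the conditional $L^q$ norm of $\mathcal T$ is at most $C_{q,\delta}\,n^\delta r^{d-1}R_n$.*

### 2.2. Assumptions

Fix $\alpha\in(0,1)$.

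**Assumption 1** (Reference domain). Either (a) $\partial\Omega$ is of class $C^{2,\alpha}$, or (b) $d=2$ and $\Omega$ is a polygon.

**Assumption 2** (Regressors and potential). $X$ takes values in a compact set $\mathcal X$, and $E[XX^\top]$ is nonsingular. Moreover, $\varphi_0\in C^{3,\alpha}(\bar\Omega)$, and $H$ is positive definite on $\bar\Omega\times\mathcal X$.

**Assumption 3** (Ranks). Model (1) holds. The conditional densities $f(\cdot\mid x)$ of $U$ are bounded in $C^{1,\alpha}(\bar\Omega)$ and bounded away from zero, uniformly in $x$.

Assumption 1 covers balls in every dimension and the unit square. The regressors may be discrete, continuous, or mixed. When $U$ is independent of $X$, the density condition holds with $f\equiv1$.

### 2.3. Limit Theory for the Potential

For $g:\Omega\to\mathbb R^p$, let $\mathcal Kg$ be the mean-zero solution $w\in H^1(\Omega;\mathbb R^p)$ of

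$$
\delta^2\mathcal M(w,\psi)=\int\Big(g-\int g\Big)\cdot\psi\qquad\text{for all }\psi\in H^1(\Omega;\mathbb R^p). \tag{5}
$$

For $d\le3$, the operator $\mathcal K$ maps $L^2$ boundedly into a Hölder space. Hence $\mathcal Kg(u)=\int G(u,y)g(y)\,dy$ for a $p\times p$ matrix kernel with $G(u,\cdot)\in L^2$.

This kernel is singular on the diagonal, so we smooth it at scale $h$, using the kernel $S_h$ of Appendix B.1. In every dimension, let $G_h(u,\cdot)$ be the matrix whose $k$th row is $\mathcal K(S_h(u,\cdot)\mathbf e_k)$, and put

$$
\zeta_n(u)=\frac1n\sum_{i=1}^nG_h(u,U_i)X_i .
$$

The estimator itself is not smoothed.

**THEOREM 1** (Uniform Bahadur representation). *Under Assumptions 1–3, for every $\delta>0$,*

$$
\|\hat\varphi_n-\varphi_0-\zeta_n\|_\infty=O_P(n^\delta R_n).
$$

*In case (a), $R_n$ is of order $n^{-2/3}$ for $d=2$, $n^{-5/9}$ for $d=3$, and $n^{-2/d}$ for $d\ge4$. In case (b), $R_n=O(n^{-1/2-c})$ for some $c>0$.*

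**THEOREM 2** (Limit distribution and critical dimension). *Let Assumptions 1–3 hold.*

*(i) If $d\in\{2,3\}$, then $\sqrt n(\hat\varphi_n-\varphi_0)\rightsquigarrow\mathbb G$ in $C(\bar\Omega;\mathbb R^p)$. The limit is a nonzero centered Gaussian field with*

$$
E[\mathbb G(u)\mathbb G(u')^\top]=E\big[G(u,U)XX^\top G(u',U)^\top\big].
$$

*(ii) If $d\ge4$, there is $c>0$ such that, for every $\delta>0$, with probability tending to one,*

$$
c\,(\log n/n)^{2/d}\le\|\hat\varphi_n-\varphi_0\|_\infty\le n^{-2/d+\delta}.
$$

*In particular, $\sqrt n\|\hat\varphi_n-\varphi_0\|_\infty\to\infty$ in probability.*

The covariance has the sandwich form of scalar quantile regression, with the inverse of an elliptic system in place of the inverse of a matrix. One can avoid estimating it by reweighting the objective, as in Jin, Ying, and Wei (2001). Let $W_i$ be i.i.d. weights, independent of the data, with mean one, variance one, and values in a compact subset of $(0,\infty)$. Let $\hat\varphi_n^*$ be a normalized continuous minimizer of (2) with the $i$th term multiplied by $W_i$.

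**COROLLARY 1** (Inference). *Let Assumptions 1–3 hold and $d\in\{2,3\}$.*

*(i) Given the data, $\sqrt n(\hat\varphi_n^*-\hat\varphi_n)$ converges weakly to $\mathbb G$, in probability. If $\hat q$ is the conditional $\tau$-quantile of $\|\hat\varphi^*_n-\hat\varphi_n\|_\infty$, $0<\tau<1$, then $P(\|\hat\varphi_n-\varphi_0\|_\infty\le\hat q)\to\tau$.*

*(ii) Take a Lipschitz minimizer and put $\hat\beta_n=D\hat\varphi_n$. For every Lipschitz domain $O\subset\Omega$ with outer normal $\mathbf n$,*

$$
\sqrt n\int_O(\hat\beta_n-\beta_0)\rightsquigarrow\int_{\partial O}\mathbb G\otimes\mathbf n,
$$

*and the weighted bootstrap estimates this law consistently.*

The proof also shows that VQR recovers all latent ranks at once.

**PROPOSITION 1** (Uniform rate for the ranks). *Under Assumptions 1–3, for every $\delta>0$, the $\hat\pi_n$-essential supremum of $|u-U_i|$ is $O_P(n^\delta m)$. In case (a), this is $O_P(n^{-1/d+\delta})$.*

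### 2.4. Practical Considerations

A bootstrap draw solves the original program with data $(W_iX_i,W_iY_i)$. One valid choice is $W_i=1/2$ with probability $4/5$ and $W_i=3$ otherwise. The $k$th row of $\beta_0$ vanishes exactly when $\varphi_{0,k}\equiv0$. It is constant, so that the regressor acts as a location shift, exactly when $\varphi_{0,k}$ is affine. Both hypotheses can be tested with the band in Corollary 1.

The results concern the exact program with a continuous reference measure. They do not account for a grid on $\Omega$ or an entropic penalty, and they give no limit law for $\hat\beta_n$ at a single rank.

## 3. CONCLUSION

Under Assumptions 1–3, the VQR potential admits uniform root-$n$ inference for bivariate and trivariate outcomes, and its uniform error is of larger order from dimension four on. The second variation of the semi-dual problem determines the limit, as Gunsilius (2022) anticipated for the unconditional problem. The three-dimensional cube, Gaussian reference measures, and unbounded regressors are not covered and remain open.

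# APPENDIX

## A. THE VECTOR QUANTILE REGRESSION PROGRAM AND ITS DUAL

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, and $n$ is taken large. Since $H$ is linear in $x$, we may take $\mathcal X$ convex. Put $\kappa=1/\log\log n$.

The proofs require a perturbed program. Fix $x_1,\dots,x_n\in\mathcal X$ with mean $\bar x$ and $\Sigma_n=n^{-1}\sum x_ix_i^\top\ge cI$. Take $z_1,\dots,z_n\in\Omega$ and

$$
\sigma=\bar x+\operatorname{div}J_0,\qquad J_0\in C_c^1(\Omega;\mathbb R^{p\times d}),\qquad|\operatorname{div}J_0|\le\kappa .
$$

Define the costs

$$
\Gamma_i(u)=x_i\cdot\big[\varphi_0(u)-\varphi_0(z_i)-D\varphi_0(z_i)(u-z_i)\big].
$$

They satisfy $\Gamma_i(u)\asymp|u-z_i|^2$ and $|\nabla_u\Gamma_i|\lesssim|u-z_i|$. Also $\nabla_{z_i}\Gamma_i=-H(z_i,x_i)(u-z_i)$, and the second derivatives in $z_i$ are bounded. Consider

$$
V=\min\Big\{\sum_i\int\lambda_i\Gamma_i:\ \lambda_i\ge0,\ \int\lambda_i=\frac1n,\ \sum_i\lambda_i(u)x_i=\sigma(u)\text{ for all }u\Big\}. \tag{A.1}
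$$

We write $\pi(\{i\}\times du)=\lambda_i(u)\,du$. For fixed $u$, the linear function $x\mapsto\operatorname{tr}H(u,x)$ is bounded away from zero on $\mathcal X$, so the last constraint gives $\sum_i\lambda_i\lesssim1$. For every bounded measurable $\Delta:\Omega\to\mathbb R^p$,

$$
V\ge\frac1n\sum_i\inf_\Omega(\Gamma_i+x_i\cdot\Delta)-\int\sigma\cdot\Delta. \tag{A.2}
$$

Call $(\lambda,\Delta)$ a *solution* if $\lambda$ is feasible, $\Delta$ is bounded and measurable, and

$$
\lambda_i(u)>0\quad\Longrightarrow\quad\Gamma_i(u)+x_i\cdot\Delta(u)\le\Gamma_i(u')+x_i\cdot\Delta(u')\ \text{ for all }u'\in\Omega. \tag{A.3}
$$

A solution attains (A.1) and gives equality in (A.2). Adding a constant vector to $\Delta$ preserves solutions.

**LEMMA 2.** *A solution exists. If $z_i=U_i$, $x_i=X_i$, and $\sigma=\bar x$, then (2) has a Lipschitz minimizer. In that case every pair $(\hat\pi_n,\hat\varphi_n-\varphi_0)$ is a solution after changing $\lambda$ on a null set.*

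**Proof.** The choice $\lambda_i=n^{-1}[1+x_i^\top\Sigma_n^{-1}(\sigma-\bar x)]$ is feasible and bounded away from zero. An optimum exists by weak compactness.

Regard the value as a convex function of the masses $\mu_i=\int\lambda_i$. It is finite near $(1/n,\dots,1/n)$ in the affine space $\{\sum\mu_ix_i=\bar x\}$, so it has a subgradient $\psi$ there. For almost every $u$, the optimal $\lambda(u)$ therefore maximizes $\sum\lambda_i(\psi_i-\Gamma_i(u))$ subject to $\lambda\ge0$ and $\sum\lambda_ix_i=\sigma(u)$. Redefine it to be a maximizer on the remaining null set. The dual of this finite linear program is

$$
\min\{\sigma(u)\cdot b:\ x_i\cdot b\ge\psi_i-\Gamma_i(u)\text{ for all }i\}.
$$

Let $\Delta(u)$ be its first optimal basic solution in a fixed ordering of the bases. Complementary slackness gives (A.3).

If $\sigma=\bar x$, which is interior to the cone generated by the $x_i$, the set of optimal $b$ is a compact polytope. It is Lipschitz in the right side of the constraints (Mangasarian and Shiau, 1987), so its Steiner point is a Lipschitz choice of $\Delta$.

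For $z_i=U_i$, the function $u\cdot Y_i-x_i\cdot\varphi_0(u)+\Gamma_i(u)$ is constant in $u$. Thus (A.1) is the primal VQR program, and minimizing $\mathcal M_n(\varphi_0+\Delta)$ means maximizing the right side of (A.2). For any optimal pair, equality in (A.2) gives (A.3) for almost every $u$. When $\Delta$ is continuous, define $\lambda$ at the remaining points as a subsequential limit of its values at such $u$. ∎

## B. PROOFS

### B.1. Notation and Preliminary Estimates

Write $\Omega_r(u)=\Omega\cap B(u,r)$, and $\langle g\rangle_Q$ for the average of $g$ over $Q$. For each $r$, fix a smooth nonnegative partition of unity $\{\vartheta_k\}$ on $\bar\Omega$ whose supports have diameter at most $r$ and bounded overlap. We require $\int\vartheta_k\gtrsim r^d$ and $|D^j\vartheta_k|\lesssim r^{-j}$, and take the trivial partition when $r\ge\operatorname{diam}\Omega$. Put

$$
S_r(u,u')=\sum_k\frac{\vartheta_k(u)\vartheta_k(u')}{\int\vartheta_k}.
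$$

The associated operator $S_r$ is self-adjoint, and $S_rg(u)$ is a weighted average of $g$ over $\Omega_r(u)$.

The coefficient field of (3) is $A(u)=E[f(u\mid X)\,XX^\top\otimes H(u,X)^{-1}]$. Let $A_n$ be the corresponding sample mean. Call the design *regular* if

$$
\Sigma_n\ge\tfrac12E[XX^\top],\qquad\|A_n-A\|_\infty+\Big\|\frac1n\sum x_if_i-\bar x\Big\|_\infty\le\frac{\log n}{\sqrt n}.
$$

By Hoeffding's inequality on a grid, this event has probability tending to one. Until Appendix B.5, we condition on a regular design $X_i=x_i$.

We write $Z\prec b$, or $Z=O_\prec(b)$, if $|Z|$ is dominated by a random variable whose $L^q$ norm is at most $C_{q,\delta}n^\delta b$ for all $q<\infty$ and $\delta>0$. This relation is preserved by products, and, when the constants are uniform, by sums, integrals, and maxima of polynomially many terms.

The field $A$ is symmetric, of class $C^{1,\alpha}$, and satisfies $A(P,P)\asymp|P|^2$ on $p\times d$ matrices. We use three standard facts about weak solutions of such systems with natural boundary conditions.

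**(R1)** If $w$ has right side $g$ on $\Omega_{2r}(u)$, and $B(u,2r)$ contains no vertex, then

$$
\sup_{\Omega_r(u)}\big(|Dw|+r|D^2w|\big)\lesssim\langle|Dw|^2\rangle_{\Omega_{2r}(u)}^{1/2}+\sup_{\Omega_{2r}(u)}\big(r|g|+r^2|Dg|\big).
$$

The same holds for constant coefficients on $\mathbb R^d$ or a half-space.

**(R2)** On the plane, a half-plane, or a convex sector, solutions with zero right side satisfy a local $L^2$-to-$L^{2+c}$ estimate for $Dw$, up to the boundary. The constants depend only on the ellipticity bounds and the angle.

**(R3)** If $d\le3$ and $q>d/2$, then $\mathcal K:L^q\to C^{0,\gamma}(\bar\Omega)$ is bounded for some $\gamma>0$.

Fact (R1) and the smooth case of (R3) follow from the Schauder and $W^{2,q}$ estimates (Agmon, Douglis, and Nirenberg, 1964; Morrey, 1966, Chap. 6). Fact (R2) and the polygonal case of (R3) follow from Meyers' $W^{1,2+c}$ estimate (Meyers, 1963; Giaquinta, 1983, Chap. V). Its proof applies at the boundary because the Caccioppoli and Sobolev–Poincaré inequalities hold on the convex sets $\Omega_r(u)$.

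**LEMMA 3** (Equidistribution). *Fix $\delta\in(0,1/d)$ and put $e=n^\delta\varepsilon$. Outside an event of probability $O(n^{-q})$ for every $q$, the following bounds hold for all $C^1$ functions $g$ and $F$:*

$$
\Big|\frac1n\sum x_i\cdot g(U_i)-\int\bar x\cdot g\Big|\lesssim e\int\sup_{\Omega_e(u)}|Dg|\,du, \tag{B.1}
$$

$$
\Big|\frac1n\sum\Big[F(U_i,x_i)-\int F(\cdot,x_i)f_i\Big]\Big|\lesssim\int\sup_{\Omega_e(u)\times\mathcal X}\big(e|D_uF|+\kappa|F|+\kappa|D_xF|\big)du. \tag{B.2}
$$

**Proof.** Consider a bounded function whose support in $u$ has diameter at most $r$, where $r\ge e$. By Bernstein's inequality, its centered sample mean is $O(\sqrt{r^d/n}\log n)$ outside an event of probability $O(\exp(-c\log^2n))$. We apply this to polynomially many functions.

For (B.2), use the partition at scale $e$, and replace $F$ by $\sum\vartheta_k(u)F(u_k,x)$ with $u_k\in\operatorname{supp}\vartheta_k$. Since $n^{-1}\sum_i\vartheta_k(U_i)\lesssim e^d$, this costs the first term on the right. The unit ball of bounded Lipschitz functions on $\mathcal X$ has a $\kappa$-net with at most $n$ elements. Applying Bernstein's bound to their products with the $\vartheta_k$ gives the other two terms.

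For (B.1), regularity of the design and Poincaré's inequality allow us to replace $\bar x$ by $n^{-1}\sum x_if_i$. We may also replace $g$ by $S_eg$, within the stated error. Now telescope over $r=2^je$. We have

$$
(S_r-S_{2r})g=\sum_{k,l}\vartheta_k^{r}\vartheta_l^{2r}(g_k-g_l),
$$

where $g_k,g_l$ are weighted averages of $g$. For overlapping supports, $|g_k-g_l|\lesssim r^{1-d}\int_{\Omega_{Cr}(u_k)}|Dg|$. Scale $r$ thus contributes at most $Cr^{1-d/2}n^{-1/2}\log n\int|Dg|$. Since $d\ge2$, the sum over scales is $O(e\int|Dg|)$. The last term of the telescope is constant and contributes zero. ∎

### B.2. Proof of Proposition 1

Call a perturbed program *admissible* if $|z_i-U_i|\le\varepsilon$ and $|J_0|\le\varepsilon\log n$. Proposition 1 is a special case of the next lemma.

**LEMMA 4.** *There is a random variable $M_*$ with $\varepsilon\le M_*\le C$ and $M_*\prec m$ such that every solution of every admissible program satisfies*

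$$
|u-U_i|\le M_*\ \text{ if }\lambda_i(u)>0,\qquad|\Delta(u)-\Delta(u')|\le M_*(M_*+|u-u'|). \tag{B.3}
$$

**Proof.** Fix $\delta$ and $e$ as in Lemma 3. Put

$$
v=u-U_i,\qquad\ell(u)=\sum_i\lambda_i(u)|u-U_i|,\qquad M=e+\sup\{|u-U_i|:\lambda_i(u)>0\}.
$$

Define the energy of a set and the largest energy density at scale $L$ by

$$
\mathcal E(Q)=\int|v|^2\big(1_{u\in Q}+1_{U_i\in Q}\big)d\pi,\qquad\mathsf E(L)=e^2+\sup_{z\in\Omega}L^{-d}\mathcal E(\Omega_L(z)).
$$

*Step 1: Oscillation on one ball.* Let $Q=\Omega_r(z)$ with $r\ge e$, and suppose that

$$
\sum_i\langle\lambda_i\rangle_Q\,x_ix_i^\top\ge cI,\qquad\langle\ell\rangle_Q\lesssim r. \tag{B.4}
$$

For $u,u'\in Q$, put $b=\Delta(u')-\Delta(u)$. By (A.3), $\sum\lambda_i(u)(x_i\cdot b)_-\lesssim r(r+\ell(u))$. Exchanging $u$ and $u'$ gives $\sigma(u')\cdot b\le Cr(r+\ell(u'))$. Since $|t|=t+2t_-$ and $|\sigma(u)-\sigma(u')|\le2\kappa$,

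$$
\sum_i\lambda_i(u)|x_i\cdot b|\lesssim r\big(r+\ell(u)+\ell(u')\big)+\kappa|b|.
$$

Apply this to two points $u',u''$, use the triangle inequality, and average over $u\in Q$. With $o(u')=\langle|\Delta(u')-\Delta|\rangle_Q$, condition (B.4) gives

$$
|\Delta(u')-\Delta(u'')|\lesssim r\big(r+\ell(u')+\ell(u'')\big)+\kappa\big(o(u')+o(u'')\big).
$$

Average first over both points and then over $u''$ alone, absorbing the $\kappa$ terms each time. We obtain

$$
|\Delta(u')-\langle\Delta\rangle_Q|\lesssim r(r+\ell(u')),\qquad u'\in Q. \tag{B.5}
$$

Condition (B.4) always holds for $Q=\Omega$. Hence $\operatorname{osc}\Delta\lesssim1$ for every configuration of the points, and (B.3) always holds with a constant in place of $M_*$.

From now on, work on the event where (B.1) and (B.2) hold. Since $|J_0|\le e$, integration by parts shows that (B.1) also holds with $\sigma$ in place of $\bar x$.

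*Step 2: A local length scale.* We construct a 1-Lipschitz function $\rho$ with $e\le\rho\lesssim M$ such that

$$
|\Delta(u)-\Delta(u')|\lesssim\rho(u)^2+\int_{[u,u']}\rho, \tag{B.6}
$$

$$
M^{d+2}\lesssim\sup_z\int_{\Omega_L(z)}\rho^2\lesssim L^d\mathsf E(L)\qquad\text{for }L\ge M. \tag{B.7}
$$

Fix a large constant $K_0$. Call $\Omega_r(z)$ *heavy* if $r\le K_0e$ or $\mathcal E(\Omega_r(z))\ge K_0^{-2}r^{d+2}$. By (B.2), $\mathcal E(\Omega_r(z))\lesssim M^2r^d$ for $r\ge e$, so heavy balls have $r\lesssim M$.

Every other ball satisfies (B.4). This is clear if $r\ge\operatorname{diam}\Omega$. Otherwise, (B.2) gives $n^{-1}\sum_{U_i\in\Omega_{r/2}(z)}x_ix_i^\top\ge cr^dI$, and these observations send mass at most $4K_0^{-2}r^d$ outside $\Omega_r(z)$. The bound on $\langle\ell\rangle_Q$ follows from the Cauchy–Schwarz inequality.

For a small constant $\iota\le1/2$, define

$$
\rho(u)=\sup\{2r-\iota|u-z|:\Omega_r(z)\text{ is heavy}\},\qquad\bar\Delta(u)=\langle\Delta\rangle_{\Omega_{\rho(u)}(u)}.
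$$

The function $\rho$ is $\iota$-Lipschitz, and $\Omega_{\rho(u)}(u)$ is never heavy. If $|u-u'|\le\rho(u)/4$, the balls at $u$ and $u'$ both contain $\Omega_{\rho(u)/2}(u)$. Averaging (B.5) there gives $|\bar\Delta(u)-\bar\Delta(u')|\lesssim\rho(u)^2$. Taking such steps along a segment proves (B.6) for $\bar\Delta$, with a constant independent of $\iota$.

Given $u$, let $i$ maximize $t=|u-U_i|$ among the indices with $\lambda_i(u)>0$. Put $\rho'=\rho(u)+\iota t$. Averaging (A.3) over the ball of radius $\rho(U_i)$ at $U_i$ gives

$$
t^2\lesssim\rho'^2+|\bar\Delta(U_i)-\bar\Delta(u)|+|\bar\Delta(u)-\Delta(u)|\lesssim\rho'(\rho'+t).
$$

For small $\iota$, this forces $t\lesssim\rho(u)$. Thus $\ell\lesssim\rho$, and (B.5) yields (B.6) for $\Delta$. It also gives $M\lesssim\sup\rho$, which implies the first inequality in (B.7).

For the second inequality, apply Vitali's covering lemma to the heavy balls with $r>K_0e$. It provides disjoint heavy balls $\Omega_{r_k}(z_k)$ with

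$$
\rho^2\lesssim e^2+\sum_kr_k^2\,1_{B(z_k,Cr_k)}.
$$

Integrate over $\Omega_L(z)$, and use $r_k^{d+2}\lesssim\mathcal E(\Omega_{r_k}(z_k))$ and $r_k\lesssim L$.

*Step 3: The global energy.* Write $\Delta_s=S_s\Delta$ for $s\ge e$. By (B.6), if $|u'-u|\lesssim s$, then

$$
|\Delta_s(u')-\Delta(u)|+s|D\Delta_s(u')|\lesssim\rho(u)^2+s^2. \tag{B.8}
$$

Let $0\le\chi\le1$ be smooth with $\|\nabla\chi\|_\infty\le1/s$, and let $Q$ be the $s$-neighborhood in $\Omega$ of its support. Apply (B.1), with $\sigma$, to $\chi\Delta_s$. Then use (B.8), the bound $|\sigma-\bar x|\le\kappa$, and the identity $\int\chi(\Delta_s-\Delta)=\int(S_s\chi-\chi)\Delta$. The result is

$$
\Big|\frac1n\sum x_i\cdot(\chi\Delta_s)(U_i)-\int\chi\,\sigma\cdot\Delta\Big|\lesssim\int_Q\Big[\Big(\kappa+\frac es\Big)(\rho^2+s^2)+s\|\nabla\chi\|_\infty|\Delta|\Big]. \tag{B.9}
$$

Average (A.3) against $S_s(U_i,u')\,du'$, integrate against $\pi$, and take $\chi\equiv1$. With (B.7), this gives

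$$
\mathcal E(\Omega)\lesssim s^2+(\kappa+e/s)\,\mathcal E(\Omega).
$$

Choosing $s$ to be a large multiple of $e$ shows that $\mathcal E(\Omega)\lesssim e^2$. In particular, $M\to0$ by (B.7).

*Step 4: Passing to a smaller scale.* We claim that there are $C_0$ and $\omega$, with $\omega=0$ in case (a) and $\omega<2$ in case (b), having the following property. For each $\theta\in(0,1/8)$ there is $K\ge1/\theta$ such that

$$
KM\le L\le1/K\quad\Longrightarrow\quad\mathsf E(\theta L)\le C_0\theta^{-\omega}\mathsf E(L)+Ke^2. \tag{B.10}
$$

Suppose that this fails for some $\theta$ along a sequence of solutions with $K\to\infty$. Put $\eta^2=\mathsf E(L)$. Since $\mathsf E(\theta L)\le\theta^{-d}\eta^2$, we have $e/\eta\to0$. Moreover, $n\to\infty$, $L\to0$, and $\eta\lesssim M=o(L)$.

Choose centers $z$ that nearly attain $\mathsf E(\theta L)$, and use the coordinate $\xi=(u-z)/L$. Along a subsequence, $z\to z_\infty$, and the rescaled domains converge to $\mathbb R^d$, a half-space, or, in case (b), a sector. Let $O$ be the intersection of the limit domain with the unit ball. We may also assume that $n^{-1}\sum f_i(z)\delta_{x_i}$ converges weakly to a measure $\nu$, which satisfies $\int xx^\top d\nu\ge cI$. Write $H=H(z_\infty,x)$. Double integrals below are taken over $O\times\mathcal X$ with respect to $d\xi\,d\nu$.

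By (B.6), (B.7), and the Cauchy–Schwarz inequality on segments,

$$
\|D\Delta_M\|_{L^2(\Omega_L(z))}+M^{-1}\|\Delta-\Delta_M\|_{L^2(\Omega_L(z))}\lesssim\eta L^{d/2}.
$$

Subtract a constant from $\Delta$ and apply Rellich's theorem on these uniformly Lipschitz rescaled domains. Along a subsequence, $\Delta(z+L\xi)/(L\eta)$ converges strongly in $L^2$ to some $w\in H^1(O)$ with $\int_O|Dw|^2\le C$.

The images of $L^{-d}\pi$ under $(i,u)\mapsto(\xi,x_i,v/\eta)$ have locally bounded masses and second moments, so we may assume that they converge. By (B.2) and $M=o(L)$, the $(\xi,x)$-marginal of the limit is $d\xi\,d\nu$. Let $j(\xi,x)$ be the conditional mean of the third coordinate. It is square integrable.

Take a smooth $g$ supported in the unit ball. Feasibility and (B.1) give

$$
\int x_i\cdot\Big[g\Big(\frac{u-z}L\Big)-g\Big(\frac{U_i-z}L\Big)\Big]d\pi=O(eL^{d-1}).
$$

Divide by $\eta L^{d-1}$ and expand $g$ to obtain

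$$
\iint x\cdot Dg\,j=0. \tag{B.11}
$$

By density, this holds for $g=\chi w$, where $0\le\chi\le1$ is any smooth cutoff supported in the unit ball.

Next, take a smooth $\mathbb R^d$-valued field $b(\xi,x)$ whose support in $\xi$ is compact in $O$. View $\chi$ and $b$ also as functions of $u$, and set

$$
y_i=U_i+\eta\,b(U_i,x_i),\qquad s=\eta\,(\kappa+e/\eta)^{1/2}.
$$

Then $e\le s=o(\eta)$ and $e+\kappa\eta=o(s)$. Average (A.3) against $S_s(y_i,u')\,du'$, multiply by $\chi(U_i)$, and integrate. This gives

$$
\int\chi(U_i)\Gamma_i(u)\,d\pi\le\frac1n\sum\chi(U_i)S_s\Gamma_i(y_i)+T_1+T_2+T_3, \tag{B.12}
$$

where

$$
\begin{aligned}
T_1&=\frac1n\sum\chi(U_i)\,x_i\cdot[\Delta_s(y_i)-\Delta_s(U_i)],\\
T_2&=\frac1n\sum x_i\cdot(\chi\Delta_s)(U_i)-\int\chi\,\sigma\cdot\Delta,\\
T_3&=\int[\chi(u)-\chi(U_i)]\,x_i\cdot\Delta(u)\,d\pi .
\end{aligned}
$$

Divide (B.12) by $\eta^2L^d$, and put $P=Dw^\top x$. The first term on the right tends to $\frac12\iint\chi\,b\cdot Hb$. The term $T_2$ tends to zero by (B.9).

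For $T_1$, (B.2) and (B.8) allow us to replace each $U_i$ by integration against $f_i$, with normalized error $O((e+\kappa\eta)/s)=o(1)$. Then change variables by $u\mapsto u+\eta b(u,x_i)$, which is a diffeomorphism of $\Omega$. The limit is

$$
-\iint(x\cdot w)\operatorname{div}_\xi(\chi b)=\iint\chi\,P\cdot b .
$$

For $T_3$, the $u$-marginal of $\pi$ has bounded density and the rescaled $\Delta$ converges strongly in $L^2$. Hence the limit is $\iint(\nabla\chi\cdot j)(x\cdot w)$, which equals $-\iint\chi\,P\cdot j$ by (B.11).

By lower semicontinuity and Jensen's inequality, the lower limit of the left side of (B.12) is at least $\frac12\iint\chi\,j\cdot Hj$. Letting $b\to-H^{-1}P$ in $L^2$ therefore gives

$$
\frac12\iint\chi\,j\cdot Hj\le\limsup\frac{\int\chi(U_i)\Gamma_i\,d\pi}{\eta^2L^d}\le-\iint\chi\Big(\frac12P\cdot H^{-1}P+P\cdot j\Big).
$$

Completing the square shows that $j=-H^{-1}P$. The middle term is then at most $C\int\chi|Dw|^2$. By (B.11), $w$ solves a constant-coefficient system with natural boundary conditions and zero right side.

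Fact (R1) in case (a), or (R2) and Hölder's inequality in case (b), now gives

$$
\int_{O\cap B(0,3\theta)}|Dw|^2\le C\theta^{d-\omega}.
$$

Here $C$ and $\omega$ do not depend on $\theta$ or on the sequence, $\omega=0$ in case (a), and $\omega<2$ in case (b). This specifies $\omega$. In case (b), any larger value below 2 also works.

Take $\chi=1$ on $B(0,2\theta)$ with support in $B(0,3\theta)$. Then $\limsup\mathsf E(\theta L)/\eta^2\le C'\theta^{-\omega}$, a contradiction if $C_0>C'$. This proves (B.10).

*Step 5: Iteration.* Choose $\theta$ with $2C_0\le\theta^{-\delta}$. Starting from Step 3, iterate (B.10) along $L=\theta^k/K$ until $M\le L<KM$. This gives $\mathsf E(L)\lesssim e^2L^{-\omega-\delta}$. By (B.7), $M^{2+\omega+\delta}\lesssim e^2$, so $M\le C_\delta n^{C\delta}m$.

Together with (B.6), this proves (B.3) with the bound $C_\delta n^{C\delta}m$ on the event of Lemma 3, and with a constant off that event. Taking the infimum of these random bounds along a sequence $\delta\downarrow0$ defines $M_*$. ∎

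### B.3. Proof of Lemma 1

We first record two resampling inequalities. Consider $N$ independent random variables. For a set $S$ of indices, let $E_S$ integrate out the variables in $S$, and write $E_i=E_{\{i\}}$. Let $\mathbf E$ average over a random set $S$ that contains each index independently with probability $\theta\in(0,1]$. The operator $\mathcal P=\mathbf E\,E_S$ is a positive contraction on $L^q$.

**LEMMA 5.** *Let $q\ge2$. For any $F$, and any $F_1,\dots,F_N$ with $E_iF_i=0$,*

$$
\|F-\mathcal PF\|_q\le C_q\sqrt{\theta N}\max_i\|F-E_iF\|_q,\qquad\Big\|\mathcal P\sum_iF_i\Big\|_q\le C_q\sqrt{N/\theta}\,\max_i\|F_i\|_q .
$$

**Proof.** For fixed $S$, the difference $F-E_SF$ is a sum of $|S|$ martingale differences, each a conditional expectation of some $F-E_iF$. Burkholder's inequality and $\mathbf E|S|^{1/2}\le\sqrt{\theta N}$ give the first bound.

Since $E_SF_i=0$ for $i\in S$,

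$$
\mathcal P\sum_iF_i=(1-\theta)\sum_i\mathbf E\,E_{S\setminus\{i\}}F_i=\frac{1-\theta}\theta\,\mathbf E\sum_{i\in S}E_{S\setminus\{i\}}F_i .
$$

Given $S$ and the variables outside $S$, the last summands are independent and centered. The same inequality gives the second bound. ∎

**Proof of Lemma 1.** Let $I=\{i:U_i\in B\}$ and $N=|I|$, so that $N\prec nr^d$. For $|s|,|\tau|\le\varepsilon$, let $V(s,\tau)$ be the value of (A.1) with

$$
z_i=U_i+s\,a_i(U_i),\qquad\sigma=\bar x-\tau\operatorname{div}J .
$$

Since $\varepsilon/r\le(\log n)^{-1/2}$, each map $y\mapsto y+sa_i(y)$ is a diffeomorphism of $B$, and these programs are admissible.

*Step 1: Reduction to values.* Using $\hat\pi_n$ as a competitor in (A.1), and $\Delta=\hat\varphi_n-\varphi_0$ in (A.2), gives

$$
\begin{aligned}
V(t,0)&\le V(0,0)-t\int a_i(U_i)\cdot H(U_i,x_i)(u-U_i)\,d\hat\pi_n+Ct^2N/n,\\
V(0,-t)&\ge V(0,0)-t\int\Delta\cdot\operatorname{div}J .
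\end{aligned}
$$

Put $F_t=V(t,0)-V(0,-t)$. Subtracting, and using both signs of $t$, we obtain for $0<t\le\varepsilon$

$$
|\mathcal T|\le CtN/n+\big(|F_t|+|F_{-t}|\big)/t. \tag{B.13}
$$

The right side does not depend on the choice of optimizers.

*Step 2: The derivative along a diagonal.* Because $\operatorname{osc}\Delta\lesssim1$ for all solutions, the value is Lipschitz in $(z,\tau)$. For each $s$, the vector $z$ has a density. By the theorems of Rademacher and Fubini, for almost every $s$ the value is almost surely differentiable at $(z,s-t)$, and

$$
F_t=\int_0^t\dot V(s,s-t)\,ds,\qquad\dot V=(\partial_s+\partial_\tau)V. \tag{B.14}
$$

Fix such a pair $(s,\tau)$ and any solution $(\lambda,\Delta)$ of that program. The one-sided bounds used in Step 1 identify the derivatives:

$$
\nabla_{z_i}V=-H(z_i,x_i)\int(u-z_i)\lambda_i(u)\,du=O(M_*/n),\qquad\partial_\tau V=\int\Delta\cdot\operatorname{div}J .
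$$

Condition on $I$ and on the $U_i$ with $i\notin I$. The remaining $U_i$ are independent, with densities $f_i/p_i$ on $B$, where $p_i=\int_Bf_i\asymp r^d$. The operators $E_i$ and $\mathcal P$ refer to this conditional law.

For $i\in I$, let $V_i(y)$ be the value when $U_i$ is replaced by $y\in B$, and put $Z_i=a_i(U_i)\cdot\nabla V_i(U_i)$. The chain rule and integration by parts give

$$
\partial_sV=\sum_{i\in I}Z_i+O\Big(\frac{N\varepsilon M_*}{nr}\Big),\qquad E_iZ_i=-\frac1{p_i}\int_BV_i\operatorname{div}(f_ia_i). \tag{B.15}
$$

Now use the present $\Delta$ in (A.2) for the program with $U_i$ replaced by $y$. By (B.3), the $i$th infimum there equals $x_i\cdot\Delta(y)+O(M_*^2)$, and the other infima are unchanged. Hence

$$
q_i(y):=V_i(y)-V-\frac1n\,x_i\cdot[\Delta(y)-\Delta(U_i)]+\frac{CM_*^2}n\ \ge\ 0\qquad\text{on }B .
$$

This sign is what makes the argument work. We have $\int\operatorname{div}(f_ia_i)=0$ and $|\operatorname{div}(f_ia_i)|\le Cf_i/r$, so

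$$
\Big|E_iZ_i+\frac1{np_i}\int x_i\cdot\Delta\,\operatorname{div}(f_ia_i)\Big|\le\frac C{rp_i}\int_Bq_if_i, \tag{B.16}
$$

and

$$
\frac1{p_i}\int_Bq_if_i=E_iV-V+\frac1n\,x_i\cdot\Big[\Delta(U_i)-\frac1{p_i}\int_B\Delta f_i\Big]+\frac{CM_*^2}n .
$$

We need two empirical process bounds. First, $\Delta$ is within $CM_*^2$ of the $CM_*$-Lipschitz function $S_{M_*}\Delta$. Dudley's entropy bound and the bounded differences inequality give, for $d\ge2$,

$$
\sup_{\operatorname{Lip}(g)\le1}\Big|\sum_{i\in I}x_i\cdot\Big[g(U_i)-\frac1{p_i}\int_Bgf_i\Big]\Big|\prec r(nr^d)^{1-1/d}=nr^d\varepsilon .
$$

The terms involving $\Delta$ and $M_*^2$ on the right of (B.16) therefore sum to $O_\prec(r^{d-1}m^2)$.

Second, for any constant vector $b$,

$$
\partial_\tau V-\sum_{i\in I}\frac1{np_i}\int x_i\cdot\Delta\operatorname{div}(f_ia_i)=\int_B(\Delta-b)\cdot\frac1n\sum_{i=1}^n\Big(1-\frac{1_{i\in I}}{p_i}\Big)x_i\operatorname{div}(f_ia_i).
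$$

Before conditioning on $I$, the last average has independent centered terms. By Bernstein's inequality, it is $O_\prec(r^{-1}(nr^d)^{-1/2})$ at each point. Since $\operatorname{osc}_B\Delta\prec mr$, the whole expression is $O_\prec(m\sqrt{r^d/n})$.

Combining these bounds with (B.15) and (B.16), we find

$$
\Big|\dot V-\sum_{i\in I}(Z_i-E_iZ_i)\Big|\le\frac Cr\sum_{i\in I}(E_iV-V)+O_\prec\Big(r^{d-1}m^2+m\sqrt{r^d/n}\Big). \tag{B.17}
$$

*Step 3: Resampling.* We have $|\nabla V_i(U_i)|\lesssim M_*/n$. By the $L^q$ Poincaré inequality on $B$, in conditional norms,

$$
\|Z_i\|_q+r^{-1}\|V-E_iV\|_q\lesssim\|M_*\|_q/n .
$$

This bound holds for every $(s,\tau)$, since it uses only derivatives in $z$.

Both sums in (B.17) have the form treated in Lemma 5. Apply the positive operator $\mathcal P$ to (B.17), integrate as in (B.14), and remove the conditioning by Hölder's inequality. This gives

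$$
\mathcal PF_t\prec t\Big(r^{d-1}m^2+m\sqrt{r^d/(\theta n)}\Big).
$$

The first inequality of Lemma 5, applied to $V(t,0)$ and $V(0,-t)$, gives

$$
F_t-\mathcal PF_t\prec rm\sqrt{\theta r^d/n}.
$$

The same bounds hold for $F_{-t}$. By (B.13), for all $0<t\le\varepsilon$ and $0<\theta\le1$,

$$
\frac{\mathcal T}{r^{d-1}}\prec m^2+tr+\frac{m\,r^{2-d/2}\sqrt\theta}{t\sqrt n}+\frac{m\,r^{1-d/2}}{\sqrt{\theta n}}. \tag{B.18}
$$

For $d=2$, take $t=\theta=(m^2/n)^{1/3}$. This is allowed because $m^2\le\varepsilon$. Each of the last three terms is then $O((m^2/n)^{1/3})$.

For $d\ge3$, we have $m=\varepsilon$. Put $\Lambda=r/\varepsilon$, and take $t=\varepsilon\Lambda^{(1-d)/3}$ and $\theta=\Lambda^{-(d+2)/3}$. Each of the last three terms equals $\varepsilon^2\Lambda^{(4-d)/3}$, which is $O(R_n)$ because $1\le\Lambda\lesssim1/\varepsilon$. ∎

### B.4. Proof of Theorem 1

We test the constraint with a solution of the linearized equation, as Manole et al. (2023) and González-Sanz, Mordant, and Sheng (2026) do without regressors. Fix $u_0\in\bar\Omega$ and $k\le p$, and let $w=\mathcal K(S_h(u_0,\cdot)\mathbf e_k)$. Let $\varrho(u)$ be $h$ plus the distance from $u$ to the set consisting of $u_0$ and the vertices of $\Omega$, if any.

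**LEMMA 6.** *There is $\tilde w\in C^2(\bar\Omega)$, equal to $w$ except within distance $2h$ of a vertex, such that, uniformly in $u_0$,*

$$
|D\tilde w|+\varrho|D^2\tilde w|\prec\varrho^{1-d},\qquad\|w-\tilde w\|_\infty\prec1,\qquad\|D(w-\tilde w)\|_{L^1}\prec h .
$$

**Proof.** The energy estimate and Sobolev's inequality give $\|Dw\|_{L^2}\prec h^{1-d/2}$.

In case (a), take $\tilde w=w$. By (R1), it suffices to show that $\|Dw\|_{L^2(Q)}\prec\varrho^{1-d/2}$, where $\varrho=\varrho(u)$ and $Q=\Omega_{\varrho/4}(u)$. The energy estimate covers $\varrho\le10h$.

Otherwise, let $F$ be supported in $Q$ with $\|F\|_{L^2}=1$. Let $g$ be the mean-zero solution of $\delta^2\mathcal M(g,\psi)=\int F:D\psi$. Then $\|g\|_{H^1}\lesssim1$, and $g$ has zero right side on $\Omega_{\varrho/2}(u_0)$. Sobolev's inequality and (R1) give $|g|\prec\varrho^{1-d/2}$ on $\Omega_{\varrho/4}(u_0)$. Since $\int F:Dw=S_hg_k(u_0)$, the bound follows by duality.

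In case (b), (R3) with $q$ close to one gives $\|w\|_\infty\prec1$. The energy estimate and (R1) give the pointwise bounds for $w$ at distance at least $h$ from the vertices. For each vertex $y$, subtract $\chi_y(w-w(y))$, where $\chi_y$ is a standard cutoff equal to one on $B(y,h)$ and supported in $B(y,2h)$. The resulting function has all the stated properties. ∎

**Proof of Theorem 1.** Let $\Delta=\hat\varphi_n-\varphi_0$ and $\Delta_h=S_h\Delta$. Lemma 4 gives

$$
\|\Delta-\Delta_h\|_\infty\prec m^2,\qquad\|D\Delta_h\|_\infty\prec m .
$$

Put $a_i(u)=H(u,x_i)^{-1}D\tilde w(u)^\top x_i$ and $J=n^{-1}\sum f_i\,x_i\otimes a_i$, so that $J=A_nD\tilde w$. By (5), Lemma 6, and regularity of the design,

$$
\Delta(u_0)\cdot\mathbf e_k=\delta^2\mathcal M(w,\Delta_h)+O_\prec(m^2)=\int J:D\Delta_h+O_\prec(m^2). \tag{B.19}
$$

Feasibility gives $\int x_i\cdot\tilde w(u)\,d\hat\pi_n=\bar x\cdot\int\tilde w=O_\prec(m^2)$. Expand $\tilde w(u)$ to first order around $U_i$. Up to a factor $O_\prec(1)$, the integrated remainder is at most

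$$
M_*^2(1+M_*/h)^d\,\frac1n\sum\varrho(U_i)^{-d}\prec m^2,
$$

by Bernstein's inequality. Also $n^{-1}\sum|w-\tilde w|(U_i)\prec m^2$. Therefore,

$$
\int a_i(U_i)\cdot H(U_i,x_i)(u-U_i)\,d\hat\pi_n=-\zeta_n(u_0)\cdot\mathbf e_k+O_\prec(m^2). \tag{B.20}
$$

By (B.19) and (B.20), it remains to bound the expression

$$
\mathcal T'(a)=\int a_i(U_i)\cdot H(U_i,x_i)(u-U_i)\,d\hat\pi_n+\int J:D\Delta_h,
$$

which is linear in the family $a=(a_i)$.

Let $d_\Omega$ denote the distance to $\partial\Omega$. Take a Whitney covering of $\{d_\Omega\ge h\}$ by balls $B(u_l,r_l)\subset\Omega$ with bounded overlap and $r_l\asymp\min\{d_\Omega(u_l),\varrho(u_l)\}\gtrsim h$. Take subordinate cutoffs $\chi_l\ge0$ with $|\nabla\chi_l|\lesssim1/r_l$, whose sum is at most one and equals one on $\{d_\Omega\ge h\}$.

For a field as in Lemma 1, integration by parts shows that $\mathcal T'-\mathcal T=\int(\Delta-\Delta_h)\cdot\operatorname{div}J\prec r^{d-1}m^2$. Lemmas 1 and 6 thus give

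$$
\mathcal T'(\chi_la)\prec\varrho(u_l)^{1-d}r_l^{d-1}R_n .
$$

The level sets of $d_\Omega$ are convex hypersurfaces, so the integral of $\varrho^{1-d}$ over each is $O(\log n)$. Consequently,

$$
\sum_l\varrho(u_l)^{1-d}r_l^{d-1}\lesssim\int_\Omega\varrho^{1-d}\Big(\frac1\varrho+\frac1{h+d_\Omega}\Big)\lesssim\log^2n .
$$

The remaining field $(1-\sum\chi_l)a$ is supported in $\{d_\Omega\le h\}$. Both the integral and the sample mean of $\varrho^{1-d}1_{d_\Omega\le h}$ are $O_\prec(h)$. By Lemma 4, this field contributes $O_\prec(m^2)$.

We have shown that $\Delta(u_0)-\zeta_n(u_0)\prec R_n$, with constants uniform in $u_0$. The function $\zeta_n$ has a Lipschitz constant polynomial in $n$, and $\Delta$ oscillates by $O_\prec(m^2)$ at distances below $m$. Taking a maximum over a sufficiently fine grid of polynomial size gives the uniform bound. The stated orders of $R_n$ follow from (4). ∎

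### B.5. Proofs of Theorem 2 and Corollary 1

We no longer condition on the design. The summands of $\zeta_n$ are i.i.d. They are centered because $E[X\mid U]=EX$ and $\int G_h(u,\cdot)=0$.

**Proof of Theorem 2.** (i) By Theorem 1, it suffices to consider $\sqrt n\zeta_n$. Since $\mathcal K$ is self-adjoint, $\int G_h(u,\cdot)g=S_h\mathcal Kg(u)$. The operator $S_h$ is bounded on $C^{0,\gamma}$ uniformly in $h$. Thus (R3) with $q=2$ gives

$$
\|G_h(u,\cdot)-G_h(u',\cdot)\|_{L^2}\lesssim|u-u'|^\gamma,\qquad\|G_h(u,\cdot)-G(u,\cdot)\|_{L^2}\lesssim h^\gamma .
$$

With $q=7/4$, it gives $\|G_h(u,\cdot)\|_\infty\lesssim n^{3/7}$ and

$$
\|G_h(u,\cdot)-G_h(u',\cdot)\|_\infty\lesssim n^{3/7}\min\{1,|u-u'|/h\}\le n^{1/2}|u-u'|^{1/7}.
$$

Lindeberg's theorem yields the finite-dimensional limits. By Bernstein's inequality, every $L^q$ norm of $\sqrt n(\zeta_n(u)-\zeta_n(u'))$ is at most $C_q|u-u'|^{\min\{\gamma,1/7\}}$. Kolmogorov's criterion gives tightness. The limit is nonzero because $E[XX^\top\mid U]\ge cI$ and $\mathcal K\ne0$.

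(ii) A mean-zero function on a bounded convex domain satisfies $|w(u)|\lesssim\int|Dw(y)|\,|u-y|^{1-d}dy$. Lemma 6 therefore gives $|w|\prec\varrho^{2-d}$. By Bernstein's inequality and the grid argument above,

$$
\|\zeta_n\|_\infty\prec n^{-1/2}h^{2-d/2}+n^{-1}h^{2-d}\lesssim\varepsilon^2 .
$$

Theorem 1 now gives the upper bound.

For the lower bound, with probability tending to one some ball in $\Omega$ of radius $c(\log n/n)^{1/d}$ contains no $U_i$. At its center $u$, choose $i$ with $\lambda_i(u)>0$. Then (A.3) gives

$$
c'(\log n/n)^{2/d}\le\Gamma_i(u)\le X_i\cdot[\Delta(U_i)-\Delta(u)]\le C\|\Delta\|_\infty.\qquad∎
$$

**Proof of Corollary 1.** The weighted objective is (2) for the data $(W_iX_i,W_iY_i)$. These data satisfy (1) with the same $U$ and $\varphi_0$. They also satisfy Assumptions 2 and 3, since $H(u,WX)=WH(u,X)$ and the conditional densities given $WX$ are mixtures of the original ones. The form (3) is unchanged because $EW=1$.

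Apply Theorem 1 to both samples, with a common $\omega$. Uniformly on $\bar\Omega$,

$$
\sqrt n(\hat\varphi_n^*-\hat\varphi_n)=\frac1{\sqrt n}\sum_i(W_i-1)\,G_h(\cdot,U_i)X_i+o_P(1).
$$

The proof of Theorem 2(i) shows that $\sqrt n(\hat\varphi_n-\varphi_0)$ and two such bootstrap processes, formed with independent weights, converge jointly to three independent copies of $\mathbb G$. This is equivalent to conditional weak convergence in probability (Bücher and Kojadinovic, 2019).

The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution, which gives the coverage statement. Part (ii) follows from $\int_OD\varphi=\int_{\partial O}\varphi\otimes\mathbf n$ and the continuous mapping theorem. ∎
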